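\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\rk}{\mathrm{rk}}

\title{The Exact Approximation Threshold of Intermittent Deployment with Constraints Coupled over Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well the intermittent deployment problem of Liu and Williams can be solved in polynomial time when resources are shared over time. A team may be deployed in at most $\ell$ time slots, its actions must be independent in a linear matroid, and its reward is monotone submodular. We prove that the best approximation ratio is
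\[
\gamma=\E\Big[1-\exp\big(-(1-\ee^{-1/(1+N)})\big)\Big]=0.3526\ldots,
\qquad N\sim\mathrm{Poisson}(1).
\]
Specifically, a randomized algorithm attains $\gamma-\varepsilon$ for every linearly represented matroid. Attaining $\gamma+\varepsilon$ is NP-hard, even when the matroid only says that each robot is used once and the reward is a coverage function or a Gaussian log-determinant. The algorithm rests on a relaxation in a tensor power of the matroid. In this relaxation, randomly opened slots can share the matroid at least as well as if each had $N$ competitors. Finally, the same threshold holds when deployment is coupled with task allocation.
\end{abstract}

\section{Introduction}

A team that monitors a slowly changing environment should not be in the field all the time. Its operator chooses a few deployment times, and then chooses what the robots do at those times. These decisions are coupled. Observations made at different times overlap in value, and a robot or battery spent early is unavailable later. Liu and Williams \cite{LW1,LW2} introduced this \emph{intermittent deployment} problem and coupled it with task allocation. They also proposed constraints that run across time, such as a limit on how often each robot is used. We ask: \emph{what fraction of the best schedule can an efficient planner guarantee?}

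The guarantees in \cite{LW1,LW2} treat the bound on the number of deployment times as a matroid. It is not one, and the greedy method has no constant ratio under it (Remark~\ref{rem:not}). The $1-1/\ee$ threshold for a matroid \cite{CCPV,Feige} and the bounds for matroid intersections \cite{LSV} therefore do not answer the question. We know of no earlier valid guarantee for the general problem.

The closest earlier work concerns other two-level selection problems. Nesting one $(1-1/\ee)$-approximation inside another leads to the constant $1-\ee^{-(1-1/\ee)}\approx0.468$. Rubinstein, Seeman and Singer \cite{RSS} proved that it is a hardness bound for seeding under a knapsack constraint. Cellinese et al.\ \cite{CDMV} attain half of it when groups and elements are paid from a single budget. Two-stage submodular maximization \cite{BKMS,SZKK} is the special case in which the reward and the matroid are direct sums and each slot has one element in each summand. There, replacement greedy attains $(1-\ee^{-2})/2$ \cite{SZKK}. Exact thresholds given by Poisson expectations are known for one-level concave coverage \cite{DMMS,BFF}. The difficulty in our problem is that opening a slot brings in many actions at once, and these compete with other slots for both reward and resources.

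Several of our tools are borrowed. Shares of $1/(1+N)$ arise in fair contention resolution \cite{FV}, and the use of monotone rounding rules with a correlation inequality is from \cite{CVZ}. Exponentially weighted gradients come from \cite{FW,ZDCHY}, and projection with an approximate oracle from \cite{KKL}. Tensor blow-ups come from the theory of noncommutative rank \cite{IQS}; see \cite{FSG} for its link with fractional matroid matching. Our reduction builds on the partition systems of \cite{Feige}.

\emph{Contributions:} This paper establishes the following.
\begin{enumerate}
\item We give a $(\gamma-\varepsilon)$-approximation for intermittent deployment under any linear matroid (Theorem~\ref{thm:alg}). It uses a new relaxation and a sharing inequality for it (Theorem~\ref{thm:share}).
\item We prove that the ratio $\gamma+\varepsilon$ is NP-hard to attain, already for partition matroids (Theorem~\ref{thm:hard}).
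\item We deduce that $\gamma$ is also the threshold of the coupled allocation and deployment problem (Corollary~\ref{cor}).
\end{enumerate}

\emph{Organization:} Section~\ref{sec:pre} fixes notation and states the problems. Section~\ref{sec:relax} introduces the relaxation and proves its two main properties. Section~\ref{sec:alg} analyzes the algorithm, and Section~\ref{sec:hard} proves the matching hardness. The last section lists what remains open.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Submodular Function Optimization}

Let $V$ be a ground set of $n$ actions. The reward $f:2^V\to\mathbb R_{\ge0}$ is normalized, non-decreasing and submodular, and is given by a value oracle. We write $f(T\mid X)=f(T\cup X)-f(X)$. The multilinear extension $F(w)$ is the expected reward of a set containing each $e$ independently with probability $w_e$. Each derivative $\partial_eF$ is non-increasing in $w$ and lies in $[0,f(\{e\})]$.

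\begin{definition}
A \emph{linear matroid} $\M=(V,\I)$ is given by vectors $v_e\in\FF^r$, where $\FF$ is $\mathbb Q$ or a finite field. A set is in $\I$ if its vectors are linearly independent. Its rank function is $\rk$, and $P(\M)$ is the convex hull of the indicator vectors of $\I$.
\end{definition}

Uniform, partition, laminar, transversal and graphic matroids are linear. For example, $\M$ can limit the team size in each slot. Alternatively, it can allow each robot one action per slot and a given number over the horizon, with further budgets for nested groups of robots.

We write $u(T)=\sum_{e\in T}u_e$ and use three standard facts.
\begin{itemize}
\item \emph{Rounding} \cite{CCPV}. From $w\in P(\M)$ one can compute in polynomial time a random $B\in\I$ with $\E f(B)\ge F(w)$. Also, $\max_{B\in\I}f(B)$ has a randomized $(1-1/\ee)$-approximation.
\item \emph{Polymatroid bases} \cite{Edmonds}. For $u\in\mathbb R^V_{\ge0}$, every maximal $w\in P(\M)$ with $w\le u$ has the same total
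\begin{equation}\label{eq:rho}
w(V)=\rho(u):=\min_{T\subseteq V}\big(\rk(T)+u(V\setminus T)\big).
\end{equation}
\item \emph{Harris inequality} \cite{Harris}. Two non-increasing functions of independent bits have non-negative covariance.
\end{itemize}

Throughout,
\[
\varphi(s)=1-\ee^{-s},\qquad N\sim\mathrm{Poisson}(1),\qquad S=\frac1{1+N},\qquad \gamma=\E\,\varphi(\varphi(S)).
\]
The variable $S$ will be a slot's share of a resource. The inner $\varphi$ is the loss from choosing actions within a slot, and the outer $\varphi$ is the loss from overlap between slots.

\subsection{Problem Formulation}

The set $V$ is partitioned into non-empty slots $V_1,\dots,V_K$, and $k(e)$ is the slot of $e$. Let $1\le\ell\le K$.

\begin{problem}[Intermittent deployment]\label{p1}
\[
\text{maximize } f(B)\quad\text{subject to}\quad B\in\I,\quad |\{k:B\cap V_k\neq\emptyset\}|\le\ell .
\]
\end{problem}

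We call such a set $B$ \emph{feasible} and denote the optimum by $\OPT$. We delete loops, discard the case $f\equiv0$, and scale so that $\max_ef(\{e\})=1$. Then $1\le\OPT\le f(V)\le n$.

\begin{problem}[Coupled problem \cite{LW1}]\label{p2}
Maximize $g(A)+\max_{a\in A}s(a,B)$ over non-empty task allocations $A\in\I_1$ and feasible deployments $B$. Here $\I_1$ is a matroid intersection, and $g$ and all $s(a,\cdot)$ are normalized, non-decreasing and submodular.
\end{problem}

\begin{remark}\label{rem:not}
The slot constraint is stated to be a matroid in \cite[Theorem~1]{LW1}. Take $\ell=1$, $V_1=\{a\}$ and $|V_2|=t\ge2$. Both slots are feasible sets, but no element of $V_2$ can be added to $V_1$, so the exchange axiom fails. If $a$ has weight $2$ and all other actions have weight $1$, greedy earns $2$ while $\OPT=t$.
\end{remark}

\section{A Relaxation of the Intermittent Deployment Problem}\label{sec:relax}

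\subsection{Lifted Plans}

The natural relaxation has slot variables $x_k$ with $\sum_kx_k\le\ell$ and action variables $z_e\le x_{k(e)}$ with $z\in P(\M)$. Its gap is unbounded. To see this, take $t^2$ subspaces of dimension $t$ that share a subspace $L$ of dimension $t-1$ and are independent modulo $L$. Let each slot be a basis of one of them, with no vector in $L$. For $\ell=t$ and $f(B)=|B|$, setting all variables to $1/t$ gives value $t^2$, while $\OPT=2t-1$. We use a stronger relaxation, in which $\FF$ is replaced by its algebraic closure. This replacement does not change $\M$.

\begin{definition}
A \emph{lifted plan} of order $m\ge1$ consists of subspaces $W_e\subseteq U_{k(e)}\subseteq\FF^m$ such that
\begin{itemize}
\item the sum of the spaces $v_e\otimes W_e\subseteq\FF^r\otimes\FF^m$, $e\in V$, is direct;
\item $\sum_k\dim U_k\le\ell m$.
\end{itemize}
Its \emph{profile} is $p=(x,z)$, where $x_k=\dim U_k/m$ and $z_e=\dim W_e/m$. The set of all profiles is $Q$.
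\end{definition}

A feasible set $B$ gives a plan of order $1$. Its profile $p^B$ indicates the slots and the actions used by $B$. Direct sums of plans show that $Q$ is closed under rational convex combinations.

For $p\in Q$, put $y_e=z_e/x_{k(e)}$, with $0/0=0$. Let $R$ contain each slot $k$ independently with probability $x_k$; these slots are \emph{open}. Let $y^R$ equal $y$ on the open slots and $0$ elsewhere. The relaxed objective is
\[
\Psi(p)=\E\,F(S\,y^R),\qquad S\text{ independent of }R .
\]

\subsection{Sharing the Matroid among Open Slots}

Suppose that each action $e$ in an open slot asks for the amount $d_ey_e$. The next theorem says that the matroid can serve as much of this demand as if every action were entitled to $Sy_e$. The symbol $\circ$ denotes the coordinatewise product.

\begin{theorem}[Sharing]\label{thm:share}
For all $p\in Q$ and $d\in[0,1]^V$,
\[
\E\,\rho(d\circ y^R)\ \ge\ \sum_{e\in V}z_e\,\E\min(d_e,S).
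\]
\end{theorem}

We will bound the unserved demand. A \emph{load} on a finite-dimensional space $Y$ is a finite list $\Lambda$ of items $(X_i,a_i)$, where $X_i\subseteq Y$ is a subspace and $a_i\ge0$. For subspaces $L\subseteq Y$, define
\[
\val_\Lambda(L)=\sum_ia_i\dim(X_i\cap L)-\dim L,\qquad \Omega(\Lambda)=\max_L\val_\Lambda(L).
\]
Let $\Lambda\otimes\FF^m$ be the load with items $(X_i\otimes\FF^m,a_i)$.

\begin{lemma}\label{lem:over}
(a) $\Omega$ is supermodular on the sublists of a load.
(b) $\Omega(\Lambda\otimes\FF^m)=m\,\Omega(\Lambda)$.
(c) If every item is a line $\FF v_e$, and the items of $e$ have total weight $u_e$, then $\Omega(\Lambda)=u(V)-\rho(u)$.
\end{lemma}

\begin{IEEEproof}
\emph{(a)} Let $L,L'$ be optimal for two sublists. Use $L+L'$ for their union and $L\cap L'$ for their intersection. The total dimension is unchanged. An item in only one sublist contributes at least as much as before. So does an item in both, since
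\[
\dim(X\cap(L+L'))+\dim(X\cap L\cap L')\ge\dim(X\cap L)+\dim(X\cap L').
\]

\emph{(b)} The subspaces $L\otimes\FF^m$ give ``$\ge$''. For $L\subseteq Y^m$, let $L_j\subseteq Y$ consist of the $j$th components of those vectors of $L$ whose later components vanish. Then $\dim L=\sum_j\dim L_j$ and $(X^m\cap L)_j\subseteq X\cap L_j$. Hence the value of $L$ is at most $\sum_j\val_\Lambda(L_j)$.

\emph{(c)} Here $\Omega(\Lambda)=\max_T(u(T)-\rk(T))$, so the claim follows from \eqref{eq:rho}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:share}]
We compare the open slots with a Poisson number of copies of the whole plan, each in its own tensor factor. Fix a plan of order $m$ with profile $p$, and let $Z_j=(\FF^m)^{\otimes j}$. For $a\in\mathbb R^K_{\ge0}$ and $j\ge0$, let $\Lambda_j(a)$ be the load on $\FF^r\otimes Z_j$ with the following items for each $e\in V$:
\begin{itemize}
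\item the item $(v_e\otimes Z_j,\ a_{k(e)}d_ey_e)$;
\item for $i=1,\dots,j$, the item $(v_e\otimes Z_{i-1}\otimes W_e\otimes Z_{j-i},\ d_e)$, said to belong to \emph{copy $i$}.
\end{itemize}
Put $\Omega_j(a)=m^{-j}\Omega(\Lambda_j(a))$.

\emph{1) Copies alone.} We claim that
\begin{equation}\label{eq:copies}
\Omega_j(0)\le\sum_ez_e(jd_e-1)_+ .
\end{equation}
This is clear for $j=0$. For $j\ge1$, the subspaces in one copy form a direct sum, so the dimensions of their intersections with any $L$ add up to at most $\dim L$. With weights $\min(d_e,1/j)$, the $j$ copies therefore contribute at most $\dim L$. The remaining weights contribute at most $j\sum_e(d_e-1/j)_+z_em^j$. This proves \eqref{eq:copies}.

\emph{2) One more copy outweighs the slots.} We claim that
\begin{equation}\label{eq:gen}
\sum_kx_k\big(\Omega_j(a+\one_k)-\Omega_j(a)\big)\le\Omega_{j+1}(a)-\Omega_j(a).
\end{equation}
Write $\Lambda=\Lambda_j(a)$, $\Lambda^k=\Lambda_j(a+\one_k)$ and $\Lambda'=\Lambda\otimes\FF^m$. The load $\Lambda_{j+1}(a)$ consists of $\Lambda'$ and copy $j+1$. Let $C_k$ be the items of this copy with $e\in V_k$.

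Choose $L_0$ optimal for $\Lambda$, $L_1$ optimal for $\Lambda^k$, and a complement $U'$ of $U_k$ in $\FF^m$. Set $L=(L_1\otimes U_k)\oplus(L_0\otimes U')$. Then
\[
\val_{\Lambda'}(L)\ge mx_k\val_\Lambda(L_1)+m(1-x_k)\val_\Lambda(L_0).
\]
Since $W_e\subseteq U_k$ and $z_e=x_ky_e$, the items in $C_k$ contribute a further amount of at least
\[
\sum_{e\in V_k}d_e\,mz_e\dim\big((v_e\otimes Z_j)\cap L_1\big)
=mx_k\big(\val_{\Lambda^k}(L_1)-\val_\Lambda(L_1)\big).
\]
Adding these and using Lemma~\ref{lem:over}(b) gives
\[
\Omega(\Lambda'\cup C_k)-\Omega(\Lambda')\ge mx_k\big(\Omega(\Lambda^k)-\Omega(\Lambda)\big).
\]
By Lemma~\ref{lem:over}(a), the left sides sum to at most $\Omega(\Lambda_{j+1}(a))-\Omega(\Lambda')$. Dividing by $m^{j+1}$ proves \eqref{eq:gen}.

\emph{3) Interpolation.} For $t\in[0,1]$, take independent $a_k\sim\mathrm{Poisson}(tx_k)$ and $j\sim\mathrm{Poisson}(1-t)$, and let $H(t)=\E\,\Omega_j(a)$. Since $\Omega_j(a)$ grows at most linearly in $(j,a)$, we may differentiate termwise. The derivative $H'(t)$ is the expectation of the left side of \eqref{eq:gen} minus the right side. Hence
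\[
H(1)\le H(0)\le\sum_ez_e\,\E(Nd_e-1)_+ .
\]
The function $\Omega_0$ is convex. Every convex $\psi$ satisfies $\psi(i)\ge\psi(0)+i(\psi(1)-\psi(0))$ at integers $i\ge0$. So replacing each $a_k$ by a Bernoulli variable of the same mean does not increase the expectation, and $\E\,\Omega_0(\one_R)\le H(1)$. Lemma~\ref{lem:over}(c) now gives
\[
\E\,\rho(d\circ y^R)\ge\sum_ez_e\big(d_e-\E(Nd_e-1)_+\big)=\sum_ez_e\,\E\min(Nd_e,1).
\]
Finally, $\E[N\psi(N)]=\E\,\psi(N+1)$ shows that $\E\min(Nd_e,1)=\E\min(d_e,S)$.
\end{IEEEproof}

\subsection{An Ascent Direction for the Objective Function}

The function $\Psi$ need not be concave. However, wherever $\Psi<\gamma\,\OPT$, we can find a direction that points towards an optimal solution.

\begin{lemma}\label{lem:dir}
For each $p\in Q$ there is a vector $D(p)$ such that, for all feasible $B$,
\[
\langle D(p),\,p^B-p\rangle\ge\gamma f(B)-\Psi(p).
\]
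An unbiased estimate of $D(p)$ with entries in $[0,n]$ can be sampled in polynomial time.
\end{lemma}

\begin{IEEEproof}
Fix $s\in(0,1]$ and $\tau\in[0,1]$. Open each slot $k$ independently with probability $\tau x_k$. Let $X$ contain each action $e$ of an open slot independently with probability $sy_e$, and put $\psi(\tau)=\E f(X)$. Let $F_k$ be the multilinear extension of the submodular function $f_k(T)=\E f(T\mid X\setminus V_k)$ on $V_k$. Then $\psi(0)=0$, $\psi(1)=\E F(sy^R)$ and $\psi'(\tau)=\sum_kx_kF_k(sy)$.

\emph{1) Within a slot.} Define $D_{s,\tau}=(c,q)$ by
\[
c_k=\int_0^s\ee^{\sigma-s}F_k(\sigma y)\,d\sigma,\qquad
q_e=\int_0^s\ee^{\sigma-s}\,\partial_eF_{k(e)}(\sigma y)\,d\sigma .
\]
The sum $c_k+\sum_{e\in V_k}q_ey_e$ is the integral of the derivative of $\ee^{\sigma-s}F_k(\sigma y)$, so it equals $F_k(sy)$. Thus $\langle D_{s,\tau},p\rangle=\psi'(\tau)$.

Monotonicity and submodularity give $F_k(w)+\sum_{e\in T}\partial_eF_k(w)\ge f_k(T)$ for all $w$ and all $T\subseteq V_k$. Therefore
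\[
\langle D_{s,\tau},p^B\rangle\ge\varphi(s)\sum_kf_k(B\cap V_k)\ge\varphi(s)\,\E f(B\mid X)\ge\varphi(s)\big(f(B)-\psi(\tau)\big).
\]

\emph{2) Across slots.} Let $D_s=\int_0^1\ee^{-\varphi(s)(1-\tau)}D_{s,\tau}\,d\tau$. Then
\[
\langle D_s,p^B-p\rangle\ge\int_0^1\ee^{-\varphi(s)(1-\tau)}\big[\varphi(s)(f(B)-\psi(\tau))-\psi'(\tau)\big]d\tau
=\varphi(\varphi(s))f(B)-\psi(1).
\]
Take $D(p)=\E D_S$. To estimate it, sample $s$ from the law of $S$, uniform $\tau\in[0,1]$ and $\sigma\in[0,s]$, the set $X$, and a set with independent marginals $\sigma y$. Each entry of the estimate is one marginal value of $f$ times $s\,\ee^{\sigma-s}\ee^{-\varphi(s)(1-\tau)}\le1$.
\end{IEEEproof}

\section{Algorithm Analysis}\label{sec:alg}

Algorithm~\ref{alg} follows the direction $D$ inside $Q$ and rounds one of its iterates. We treat real random numbers as exact. Truncating them to polynomially many bits changes the expectations below by exponentially small amounts. ``With high probability'' means that the failure probability can be made exponentially small.

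\begin{algorithm}[t]
\caption{Lifted ascent for intermittent deployment}\label{alg}
\textbf{Input:} An instance of Problem~\ref{p1} and a rational $\varepsilon\in(0,1/2)$.\\
\textbf{Output:} A feasible set $B$.
\begin{algorithmic}[1]
\If{$\ell<\varepsilon^{-2}$}
\State run the algorithm of \cite{CCPV} on every union of $\ell$ slots and \Return the best set;
\EndIf
\State $\eta\gets\varepsilon/n^3$;\quad $\delta\gets\varepsilon\eta$;\quad $T\gets\lceil n/\delta\rceil$;\quad $p_1\gets0$;
\For{$t\gets1,\dots,T$}
\State $b\gets p_t+\eta\widehat D$, where $\widehat D$ estimates $D(p_t)$;\quad $p\gets p_t$; \Comment{Lemma~\ref{lem:dir}}
\Loop
\State $p'\gets\textsc{Oracle}(b-p,\ \delta/2)$; \Comment{Lemma~\ref{lem:oracle}}
\State \textbf{if} $\langle b-p,p'-p\rangle\le\delta/2$ \textbf{then break};
\State $p\gets p+\frac{\delta}{4n}(p'-p)$;
\EndLoop
\State $p_{t+1}\gets p$;
\EndFor
\State \Return $\textsc{Round}(p_t)$ for a uniformly random $t\le T$. \Comment{Lemma~\ref{lem:round}}
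\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance and complexity]\label{thm:alg}
For every linear matroid, Algorithm~\ref{alg} returns a feasible set $B$ with $\E f(B)\ge(\gamma-6\varepsilon)\OPT$. For fixed $\varepsilon$, it runs in polynomial time.
\end{theorem}

We first construct the two subroutines.

\begin{lemma}[\textsc{Round}]\label{lem:round}
From $p\in Q$ one can compute a random feasible set $B$ in polynomial time. Conditional on a preliminary sampling step that succeeds with high probability,
\[
\E f(B)\ge\Psi(p)-\varepsilon-\OPT/\sqrt\ell .
\]
\end{lemma}

\begin{IEEEproof}
\emph{1) The rule.} Let $\omega_e(\sigma)$ be the expectation of $\partial_eF(\sigma y^R)$ when slot $k(e)$ is forced to be open. It lies in $[0,1]$ and is non-increasing in $\sigma$. Differentiating $\E F(\sigma y^R)$ gives
\begin{equation}\label{eq:psi}
\Psi(p)=\sum_ez_e\,\E\int_0^S\omega_e(\sigma)\,d\sigma .
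\end{equation}
Let $J=\lceil3n/\varepsilon\rceil$. By sampling, find $\hat\omega_{e,j}\in[0,1]$ within $1/J$ of $\omega_e(j/J)$, for $j=1,\dots,J$. Taking running minima makes them non-increasing in $j$ and preserves the accuracy. Fix an order of all pairs $(e,j)$ by decreasing $\hat\omega_{e,j}$.

Now draw $R$, start from $w=0$, and scan the pairs $(e,j)$ with $k(e)\in R$. At each pair, raise $w_e$ by the largest amount $w_{e,j}\le y_e/J$ that keeps $w\in P(\M)$. This amount is found by submodular minimization. Put $w_{e,j}=0$ in closed slots.

After each step, $w$ is maximal in $P(\M)$ below the demand scanned so far, because tight sets stay tight. By \eqref{eq:rho}, $w_{e,j}$ is the increase of $\rho$ caused by the demand $y_e/J$ of the pair $(e,j)$. Lemma~\ref{lem:over}(a) and (c) then show that, while $k(e)$ is open, $w_{e,j}$ is a non-increasing function of $R$.

\emph{2) The value of $w$.} Build $w$ from the layers $(w_{e,j})_{e\in V}$ in the order $j=1,\dots,J$. The first $j$ layers sum to at most $(j/J)y^R$, and the derivatives of $F$ are non-increasing. Hence
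\[
F(w)\ge\sum_{e,j}w_{e,j}\,\partial_eF\big((j/J)y^R\big).
\]
Given that $k(e)$ is open, both factors are non-increasing in $R$. The Harris inequality gives
\[
\E F(w)\ge\sum_{e,j}\omega_e(j/J)\,\E w_{e,j}\ge\E\sum_{e,j}\hat\omega_{e,j}w_{e,j}-n/J .
\]
Let $d^\lambda_e=|\{j:\hat\omega_{e,j}>\lambda\}|/J$. The pairs with $\hat\omega_{e,j}>\lambda$ form a prefix of the scan, so together they receive $\rho(d^\lambda\circ y^R)$. By Theorem~\ref{thm:share},
\begin{align*}
\E\sum_{e,j}\hat\omega_{e,j}w_{e,j}&=\int_0^1\E\,\rho(d^\lambda\circ y^R)\,d\lambda
\ge\sum_ez_e\,\E\int_0^1\min(d_e^\lambda,S)\,d\lambda\\
&=\sum_ez_e\,\E\int_0^S\hat\omega_{e,\lceil\sigma J\rceil}\,d\sigma\ \ge\ \Psi(p)-2n/J .
\end{align*}
The last step uses \eqref{eq:psi} and the monotonicity of $\omega_e$. So $\E F(w)\ge\Psi(p)-\varepsilon$. Round $w$ without loss to an independent set $B'$ inside the open slots.

\emph{3) The number of slots.} If $|R|\le\ell$, return $B=B'$. Otherwise, return the part of $B'$ in $\ell$ uniformly chosen slots of $R$. By submodularity, this keeps an expected value of at least $\ell f(B')/|R|$. It follows that $f(B')/|R|\le\OPT/\ell$, so the expected loss is at most $(|R|-\ell)\OPT/\ell$. The mean and the variance of $|R|$ are at most $\ell$, so $\E(|R|-\ell)_+\le\sqrt\ell$.
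\end{IEEEproof}

The second subroutine need not optimize over all of $Q$. It only has to compete with the feasible sets.

\begin{lemma}[\textsc{Oracle}]\label{lem:oracle}
Given $(c,q)\in[-1,1]^{K+n}$ and $\delta>0$, one can find $p'\in Q$ such that, with high probability,
\[
\langle(c,q),p'\rangle\ge\langle(c,q),p^B\rangle-\delta\quad\text{for all feasible }B .
\]
The time is polynomial in the input size and $1/\delta$.
\end{lemma}

\begin{IEEEproof}
For $a\in\mathbb Z_{\ge0}^K$ and $m\ge0$, give slot $k$ vectors $u_{k,1},\dots,u_{k,a_k}$ of length $m$, whose entries are distinct indeterminates. Let $r_m(a,\lambda)$ be the rank of the vectors $v_e\otimes u_{k(e),i}$ with $q_e>\lambda$. Define
\[
G_m(a)=\sum_k\min\big(c_ka_k,\ (c_k)_+m\big)+\int_0^1r_m(a,\lambda)\,d\lambda .
\]
For $m<0$, put $G_m=G_0+3nm$. These functions can be evaluated by substituting random elements from a sufficiently large set, in an extension field if necessary.

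\emph{1) A marginal inequality.} Let $B$ be a feasible set maximizing $\beta=\langle(c,q),p^B\rangle$, and let $O$ be its set of slots. For every integer $m$,
\begin{equation}\label{eq:grow}
G_m(a+\one_O)\ge G_{m-1}(a)+\beta .
\end{equation}
For $m\ge1$, set the last coordinate of every old vector to zero, and set every new vector to the last unit vector. Specialization cannot increase rank, so
\[
r_m(a+\one_O,\lambda)\ge r_{m-1}(a,\lambda)+|\{e\in B:q_e>\lambda\}|.
\]
The first sum in $G$ grows by at least $\sum_{k\in O}c_k$, and \eqref{eq:grow} follows. For $m\le0$, we have $G_m(a+\one_O)-G_{m-1}(a)\ge2n\ge\beta$.

Rank is submodular and the first sum is separable. Hence \eqref{eq:grow} implies
\begin{equation}\label{eq:marg}
\sum_{k\in O}\big(G_m(a+\one_k)-G_m(a)\big)\ge\beta+G_{m-1}(a)-G_m(a).
\end{equation}

\emph{2) Greedy with a potential.} Let $M=\lceil(3n/\delta)^2\rceil$. For $0\le t\le\ell M$, define
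\[
\Phi_t(a)=\E\,G_{M-\xi_t}(a),\qquad\xi_t\sim\mathrm{Binomial}(\ell M-t,\ 1/\ell).
\]
Start from $a^0=0$. Let $a^{t+1}$ maximize $\Phi_{t+1}$ among $a^t$ and the vectors $a^t+\one_k$. Compare this choice with the one that takes each $k\in O$ with probability $1/\ell$ and otherwise keeps $a^t$. With $m=M-\xi_{t+1}$, \eqref{eq:marg} gives
\[
\Phi_{t+1}(a^{t+1})\ge\E\big[(1-\tfrac1\ell)G_m(a^t)+\tfrac1\ell G_{m-1}(a^t)\big]+\tfrac\beta\ell=\Phi_t(a^t)+\tfrac\beta\ell .
\]
Also $\Phi_0(0)=-3n\,\E(\xi_0-M)_+\ge-3n\sqrt M$. So the final vector $a$ has $\sum_ka_k\le\ell M$ and $G_M(a)\ge M(\beta-\delta)$.

\emph{3) The plan.} Substitute random values for the indeterminates, and let $U_k\subseteq\FF^M$ be spanned by the $u_{k,i}$. Scan the vectors $v_e\otimes u_{k(e),i}$ with $q_e>0$ by decreasing $q_e$, and keep those that increase the rank. Let $W_e$ be spanned by the vectors $u_{k(e),i}$ kept for $e$. This is a lifted plan. With high probability, $\dim U_k=\min(a_k,M)$ and all ranks $r_M(a,\lambda)$ are preserved. Its profile then has value at least $G_M(a)/M$.
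\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:alg}]
If $\ell<\varepsilon^{-2}$, enumeration gives the ratio $1-1/\ee>\gamma$ in polynomial time. Assume that $\ell\ge\varepsilon^{-2}$.

\emph{1) Complexity.} All iterates lie in $Q$, whose squared diameter is at most $2n$. The inner loop starts with $\|b-p\|^2\le2\eta^2n^3\le1$. Each update lowers $\|b-p\|^2$ by at least
\[
\frac{\delta}{4n}\,\delta-\Big(\frac{\delta}{4n}\Big)^22n=\frac{\delta^2}{8n}.
\]
So the number of oracle calls is polynomial.

\emph{2) Performance.} Let $p^\star$ be the profile of an optimal set, and suppose first that the subroutines never fail. When the inner loop stops, Lemma~\ref{lem:oracle} gives $\langle b-p_{t+1},p^\star-p_{t+1}\rangle\le\delta$. Therefore
\[
\|p_{t+1}-p^\star\|^2\le\|b-p^\star\|^2+2\delta
\le\|p_t-p^\star\|^2-2\eta\langle\widehat D,p^\star-p_t\rangle+2\eta^2n^3+2\delta .
\]
Take expectations, sum over $t$, and apply Lemma~\ref{lem:dir}. This yields
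\[
\gamma\,\OPT-\frac1T\sum_{t=1}^T\E\,\Psi(p_t)\le\frac n{\eta T}+\eta n^3+\frac\delta\eta\le3\varepsilon .
\]
Lemma~\ref{lem:round} and $\OPT\ge1$ now give $\E f(B)\ge(\gamma-5\varepsilon)\OPT$. A failure changes these inequalities by a polynomially bounded amount. Making the failure probabilities small enough costs at most another $\varepsilon$.
\end{IEEEproof}

\section{Hardness Results}\label{sec:hard}

\begin{theorem}[Hardness]\label{thm:hard}
For every $\varepsilon>0$, it is NP-hard to distinguish instances of Problem~\ref{p1} with $\OPT=f(V)$ from those with $\OPT\le(\gamma+\varepsilon)f(V)$. This holds when $f$ is an explicit coverage function and $\M$ is a partition matroid with unit capacities.
\end{theorem}

The reduction makes all the slots that can cover a given point face nearly the same number of competitors. This is why the expectation in $\gamma$ stands outside both applications of $\varphi$.

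\subsection{Reduction Setup}

\emph{Label Cover:} Fix $\eta\in(0,1/2)$, $h=\lceil1/\eta\rceil$ and $\delta=\eta^3/(8h^2)$. We use the following form of Feige's proof system \cite[Proposition~3.2]{BFF}. There is a finite set $\Sigma$, depending only on $h$ and $\delta$, for which the following problem is NP-hard. The input is a regular $h$-uniform hypergraph, a set of labels, and maps $\pi_{\omega,i}$ from labels to $\Sigma$, for each edge $\omega=(u_1,\dots,u_h)$ and $i\in[h]$. A labeling $\alpha$ of the vertices gives each edge the $h$ values $\pi_{\omega,i}(\alpha(u_i))$. One must distinguish two cases.
\begin{itemize}
\item \emph{Yes:} some labeling makes all $h$ values equal on every edge.
\item \emph{No:} under every labeling, at most a $\delta$ fraction of the edges have two equal values.
\end{itemize}

Let $\ell$ be the number of vertices. The \emph{trace} of a vertex--label pair $(u_i,\alpha)$ on an edge $\omega=(u_1,\dots,u_h)$ is $(i,\pi_{\omega,i}(\alpha))$. Given a set of pairs, let $T_\omega\subseteq[h]\times\Sigma$ be the set of their traces on $\omega$, and put $\mu_\omega=|T_\omega|/h$. Call $\omega$ \emph{good} if the members of $T_\omega$ have distinct second coordinates. The next lemma is the usual list decoding step.

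\begin{lemma}\label{lem:list}
Take at most $s\ell$ pairs, where $s\le1$. The average of $\mu_\omega$ is at most $s$. In the No case, all but an $\eta$ fraction of the edges are good.
\end{lemma}

\begin{IEEEproof}
By regularity, an edge meets at most $sh$ of the pairs on average. So at most an $\eta/2$ fraction of the edges meet more than $2h/\eta$ pairs. Give each vertex a uniformly random label from its pairs, or any label if it has none. Each remaining edge that is not good gets two equal values with probability at least $(\eta/2h)^2$. The fraction of such edges is therefore at most $\delta(2h/\eta)^2=\eta/2$.
\end{IEEEproof}

We also use the following bound for $P_a\in[0,1]$, which holds because $0\le\ee^{-P}-(1-P)\le P^2$:
\begin{equation}\label{eq:prod}
1-\prod_a(1-P_a)\le\varphi\Big(\sum_aP_a\Big)+\sum_aP_a^2 .
\end{equation}

\emph{The Inner Sets:} Let $Z$ consist of all $(\omega,\xi)$, where $\omega$ is an edge and $\xi\in[h]^\Sigma$. Each vertex--label pair defines an \emph{inner set}. It contains $(\omega,\xi)$ when the pair has a trace $(i,j)$ on $\omega$ with $\xi_j=i$. This is the coverage instance of \cite{Feige}. In the Yes case, $\ell$ inner sets cover $Z$. In the No case, the covered fraction on a good edge is $1-(1-1/h)^{h\mu_\omega}$. Lemma~\ref{lem:list}, \eqref{eq:prod} and the concavity of $\varphi$ then show, for all $s\in[0,1]$, that
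\begin{equation}\label{eq:inner}
\text{at most $s\ell$ inner sets cover at most a $\varphi(s)+2\eta$ fraction of $Z$.}
\end{equation}

\emph{The Deployment Instance:}
\begin{itemize}
\item The \emph{slots} are the vertex--label pairs, and at most $\ell$ of them may be used.
\item Each $(\omega,\xi)\in Z$ is a \emph{pool} of $\ell$ robots. Each robot may be used once.
\item If a slot has trace $(i,j)$ on $\omega$ and $\xi_j=i$, it has one \emph{action} for each robot of the pool $(\omega,\xi)$ and each inner set $C$.
\item The \emph{points} are the tuples $(\omega,\zeta,\zeta',\theta)$ with $\zeta,\zeta'\in[h]^\Sigma$ and $\theta\in Z^\Sigma$.
\item The action above \emph{covers} such a point, with the same edge $\omega$, if $\zeta$ agrees with $\xi$ outside coordinate $j$, $\zeta'_j=i$, and $\theta_j\in C$.
\end{itemize}
The reward $f(B)$ is the fraction of points covered. The instance has polynomial size because $h$ and $\Sigma$ are fixed.

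\subsection{Reduction Analysis}

For $N_\mu\sim\mathrm{Poisson}(\mu)$, define $\Gamma(\mu)=\E\,\varphi\big(\mu\,\varphi(1/(1+N_\mu))\big)$, so that $\Gamma(1)=\gamma$. The next lemma shows that spreading the slots unevenly over the edges does not help.

\begin{lemma}\label{lem:tan}
We have $\Gamma'(1)>0.18$, and $\Gamma(\mu)\le\gamma+\Gamma'(1)(\mu-1)$ for all $\mu\ge0$.
\end{lemma}

\begin{IEEEproof}
Put $c_r=\varphi(1/(r+1))$ and $b_r=1+c_r$. Then $1-\Gamma(\mu)=\sum_{r\ge0}\mu^r\ee^{-\mu b_r}/r!$, and
\[
\Gamma'(1)=\sum_{r\ge0}\big(b_r\ee^{-b_r}-\ee^{-b_{r+1}}\big)/r! .
\]
All terms are non-negative, since $\log b_r\ge c_r/2\ge c_r-c_{r+1}$. The first five sum to $0.1808\ldots$.

\emph{1) The range $\mu\le2.2$.} It suffices to prove concavity on this range. We have
\[
-\Gamma''(\mu)=\sum_{r\ge0}\frac{\mu^r}{r!}\Big(b_r^2\ee^{-\mu b_r}-2b_{r+1}\ee^{-\mu b_{r+1}}+\ee^{-\mu b_{r+2}}\Big).
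\]
Let $\Delta_r=b_r-b_{r+1}=\int_{r+1}^{r+2}u^{-2}\ee^{-1/u}du$. By the arithmetic--geometric mean inequality, the $r$th term is non-negative if $\log(b_r/b_{r+1})\ge\mu(\Delta_r-\Delta_{r+1})/2$. The integral shows that $\Delta_{r+1}\ge\frac49\Delta_r$ for $r\ge1$. This also holds for $r=0$, as $\Delta_0=0.2386\ldots$ and $\Delta_1>0.109$. Since $b_r<1.633$,
\[
\log(b_r/b_{r+1})\ge\Delta_r/b_r\ge2.2\cdot\tfrac5{18}\Delta_r\ge\mu(\Delta_r-\Delta_{r+1})/2 .
\]

\emph{2) The range $\mu\ge2.2$.} Jensen's inequality and $\E[1/(1+N_\mu)]\le1/\mu$ give $\Gamma(\mu)\le\varphi(\mu\varphi(1/\mu))$. This bound increases with $\mu$. It is below $0.565$ at $\mu=2.6$ and below $0.633$ everywhere. Since $\gamma>0.352$, the tangent line is at least $0.568$ for $\mu\ge2.2$ and at least $0.64$ for $\mu\ge2.6$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:hard}]
\emph{1) The Yes case.} Use the $\ell$ slots of a satisfying labeling. On an edge $\omega$, their traces are $(1,j),\dots,(h,j)$ for a single $j$. Give the whole pool $(\omega,\xi)$ to the slot with trace $(\xi_j,j)$, and let its robots take $\ell$ inner sets that cover $Z$. For a point $(\omega,\zeta,\zeta',\theta)$, let $\xi$ be $\zeta$ with coordinate $j$ reset to $\zeta'_j$. Some robot of the pool $(\omega,\xi)$ covers this point. Hence $\OPT=1$. In either case, the same choice of pool with any common $j$ is what a covering action needs, so we normalize by the set of all points; the last paragraph of the proof ensures that $f(V)=1$.

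\emph{2) The No case.} Let $B$ be feasible, and apply Lemma~\ref{lem:list} to its slots. Fix a good edge $\omega$ with traces $(i_a,j_a)$, $a=1,\dots,t$, and put $\mu=t/h$. Say that $a$ \emph{matches} $\xi$ if $\xi_{j_a}=i_a$, and let $\nu(\xi)$ count the matching indices. Let $\ell s_a(\xi)$ be the number of robots of the pool $(\omega,\xi)$ used by slots with trace $(i_a,j_a)$. Then $\sum_as_a(\xi)\le1$. Write $\zeta^a$ for $\zeta$ with coordinate $j_a$ reset to $i_a$.

\emph{Part a: Coverage for fixed $\zeta$.} Choose $\zeta'$ and $\theta$ uniformly. Whether trace $a$ covers the point depends only on $(\zeta'_{j_a},\theta_{j_a})$. These events are independent because $\omega$ is good. By \eqref{eq:inner}, their probabilities satisfy $hP_a\le\min\{1,\varphi(s_a(\zeta^a))+2\eta\}$. By \eqref{eq:prod}, the point is covered with probability at most
\begin{equation}\label{eq:cover}
\varphi\Big(\frac1h\sum_a\varphi(s_a(\zeta^a))\Big)+3\eta\mu .
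\end{equation}

\emph{Part b: Averaging over $\zeta$.} Choose $\zeta$ uniformly and condition on $\nu(\zeta)=r$. The matching indices contribute at most $r/h$ to the argument of the outer $\varphi$ in \eqref{eq:cover}. If $r<t$, choose $a$ uniformly among the other indices. Then $(\zeta^a,a)$ is uniform among the pairs $(\xi,a)$ for which $\nu(\xi)=r+1$ and $a$ matches $\xi$, since each such pair has exactly $h-1$ preimages. The pool constraint gives $\E s_a(\zeta^a)\le1/(r+1)$. Applying Jensen's inequality twice, the first term of \eqref{eq:cover} has conditional expectation at most
\[
\varphi\big(\mu\,\varphi(1/(r+1))\big)+r/h .
\]
The variable $\nu(\zeta)$ is $\mathrm{Binomial}(t,1/h)$. It has mean $\mu$, and its total variation distance from $N_\mu$ is at most $t/h^2\le\eta\mu$. So the covered fraction of the points of $\omega$ is at most $\Gamma(\mu)+5\eta\mu$.

\emph{Part c: Averaging over edges.} The average of $\mu_\omega$ is at most $1$, and at most an $\eta$ fraction of the edges are not good. Lemma~\ref{lem:tan} gives $f(B)\le\gamma+6\eta$.

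\emph{3) Normalization.} To ensure $f(V)=1$, add one more slot and one more robot. For each point, this robot has an action in the new slot that covers only that point. The optimum grows by at most the weight of one point, which is at most $1/h\le\eta$. Taking $\eta\le\varepsilon/7$ completes the proof.
\end{IEEEproof}

\begin{remark}
The hardness extends to the log-determinant reward used in the simulations of \cite{LW1}. Take a static state with one standard Gaussian coordinate per point. Let each action measure the coordinates it covers, with independent noise of variance $1/\kappa$, where $\kappa=(n+1)^h$. The log-determinant of the covariance then falls by $\sum_P\log(1+\kappa n_P)$, where $n_P$ is the number of chosen actions covering the point $P$. Every non-zero term lies between $\log\kappa$ and $(1+\eta)\log\kappa$. So the gap is preserved up to a factor $1+\eta$.
\end{remark}

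\begin{corollary}\label{cor}
In Problem~\ref{p2}, let $\I_1$ be an intersection of at most two matroids, or of at most three if $g$ is modular, as in \cite{LW1}. For every $\varepsilon>0$, the ratio $\gamma-\varepsilon$ is attainable in randomized polynomial time, and the ratio $\gamma+\varepsilon$ is NP-hard to attain.
\end{corollary}

\begin{IEEEproof}
For both kinds of $\I_1$, maximizing $g$ has a $(1/2-\varepsilon)$-approximation \cite{LSV}. For each $a$ with $\{a\}\in\I_1$, contract $a$ and apply it to obtain an allocation containing $a$. Also apply Theorem~\ref{thm:alg} to $s(a,\cdot)$. Return the best pair. When $a$ attains the inner maximum of an optimal solution, each of the two terms is at least $\gamma-\varepsilon$ times its optimal counterpart in expectation. For hardness, take $g=0$ and a single allocation element in Theorem~\ref{thm:hard}.
\end{IEEEproof}

\section{Conclusions and Future Work}

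We showed that limiting the number of deployment times lowers the approximation threshold of submodular maximization over a linear matroid from $1-1/\ee$ to exactly $\gamma=0.3526\ldots$. Per-robot budgets are already a worst case, and coupling with task allocation causes no further loss.

Three questions remain. First, lifted plans need a linear representation, and we do not know whether $\gamma$ is attainable for a matroid given only by an independence oracle. Second, the algorithm handles one matroid, so it does not cover team-size limits and per-robot budgets imposed together. Third, its running time is a large polynomial, and a fast method with the same ratio would be needed in practice.

\end{document}
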